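# Exponential Lower Bounds for Fixed-Gain Input and State Interval Observers with Redundant Gaussian Feedthrough

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous input and state interval observer of Khajenejad and Yong encloses the unknown input both by a pseudoinverse and by linear programs, but its stability analysis uses only the pseudoinverse. We ask how far better gains, chosen offline, can close the gap. Suppose that $p$ unknown inputs enter $l$ sensors through a typical Gaussian matrix, with $p^{1+\alpha}\le l\le p^2$ and $p$ large. Consider estimators that store intervals for up to $e^{cp}$ fixed linear functionals, for a small $c>0$, and tighten each interval from a bounded number of others, arbitrarily often. For almost every choice of $4p$ exact sensors, such an estimator improves on a single left inverse by at most a constant factor, whereas the linear programs recover the input exactly. We also construct a Lipschitz plant with a coupling parameter $\gamma$. Its stability threshold over fixed-gain observers of this size, with arbitrary known inputs, is exactly $\gamma=1$. The original observer with its linear programs is stable for every $\gamma$.

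## I. Introduction

*Motivation.* An input and state interval observer must enclose an unknown input $d$ from bounds $\underline r\le Hd\le\overline r$. With redundant nonlinear sensors, the set of narrow bounds changes with the operating point. Linear programs (LPs) exploit whichever bounds are narrow, while constant gains are easier to implement and certify. It is therefore useful to know whether a rich enough collection of constant gains can replace the LPs.

*Literature review.* The simultaneous input and state interval observer (SISIO) of [1] intersects the LP enclosure with one obtained from $H^\dagger$. All of its stability conditions are derived from the latter. The extension to rank-deficient feedthrough [2] also uses a pseudoinverse, and [3] synthesizes a constant gain by semidefinite programming. These works give sufficient conditions for stability and do not bound what other gains could achieve.

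The closest lower bounds come from circuit complexity. Bessiere et al. [4] use monotone circuits to show that some finite-domain constraints have no small decomposition that preserves propagation. Monotone circuits need size $2^{n^{\Omega(1)}}$ for solvability of linear equations [5] and for bipartite matching [6]. Lower bounds are also known for approximating tropical circuits [7] and for tropical circuits with scalar multiplications [8]. These results concern finite computations for structured combinatorial problems. Real intervals, however, can keep shrinking forever, and we allow that iteration at no cost. Our proof follows the outline of Razborov's approximation method [9], in which each intermediate quantity is explained by few inputs. An extremal convex body and a Gaussian comparison replace its sunflower argument.

*Contributions.* Our results hold for typical Gaussian $H$ with $p^{1+\alpha}\le l\le p^2$, large $p$, and updates of bounded arity.

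1. We determine, up to a constant factor, the input width achievable with $e^{cp}$ fixed functionals when a random set of $4p$ sensors is accurate. One left inverse attains it.
2. We prove an exact stability threshold on a family of plants for which the LPs give an infinite margin. The lower bound allows constant gains, measurement updates, finite time windows, and exact enclosure of nonlinear terms over the state box. It uses an unbounded known input.

To our knowledge, neither result was known even for polynomially many functionals with unlimited iteration.

## II. Preliminaries

*Notation.* The Euclidean norm is $\|\cdot\|$, the unit ball of $\mathbb R^p$ is $\mathbb B$, and $\omega_n$ is the volume of the unit ball of $\mathbb R^n$. We write $A^+=\max(A,0)$ and $A^-=A^+-A$. The rows of $H$ are $h_i$, the submatrix with rows in $T$ is $H_T$, and $e_j$ is the $j$-th unit row vector. A vector is $s$-sparse if it has at most $s$ nonzero entries. A *pattern* is a set $S\subset\{1,\dots,l\}$ with $|S|=4p$.

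A *decomposition function* of $g$ is a map $g_d(x,x')$ that is nondecreasing in $x$, nonincreasing in $x'$, and satisfies $g_d(x,x)=g(x)$.

**Proposition 1** ([10], [11]). *Let $X$ be a standard Gaussian vector in $\mathbb R^n$.*

- *(Urysohn) If $F\subset\mathbb R^n$ is compact and convex, then $\mathbb E\max_{d\in F}X^\top d\ge(\operatorname{vol}F/\omega_n)^{1/n}\sqrt{n-1}$.*
- *(Sudakov–Fernique) If two finite centered Gaussian families satisfy $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$ for all $s,t$, then $\mathbb E\max_t U_t\le\mathbb E\max_t V_t$.*
- *(Nelson) If $Y=\rho X+\sqrt{1-\rho^2}X'$ with $X'$ an independent copy of $X$, then $\mathbb E|\varphi(X)\psi(Y)|\le\|\varphi(X)\|_{L_2}\|\psi(Y)\|_{L_{1+\rho^2}}$.*

**Proposition 2.** *There is an absolute constant $\beta_0\in(0,1/128]$ with the following property. Fix $\alpha\in(0,1]$, let $p^{1+\alpha}\le l\le p^2$, and put $m=\lfloor\beta_0p/\ln p\rfloor$. If $H\in\mathbb R^{l\times p}$ has independent $N(0,1/p)$ entries, then with probability tending to one as $p\to\infty$:*

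- *(H1) Any $p$ rows are linearly independent, and $|H_{ij}|\le\sqrt{8\ln p/p}$ for all $i,j$.*
- *(H2) $\frac12\|z\|^2\le\|zH\|^2\le2\|z\|^2$ for every $2m$-sparse row vector $z$.*
- *(H3) $\sigma_{\min}(H_S)\ge1/2$ for all but a fraction $e^{-p/16}$ of the patterns.*
- *(H4) $H$ has a left inverse $J$ whose rows have $\ell_1$-norm at most $\sqrt{8p/(\alpha\ln p)}$.*

## III. Problem Formulation

***System Assumptions.*** As in [1], consider
$$x_{k+1}=f(x_k)+Bu_k+Gd_k+w_k,\qquad y_k=g(x_k)+Du_k+Hd_k+v_k. \tag{1}$$
Here $u_k$ is known, $d_k\in\mathbb R^p$ is unknown, and $y_k\in\mathbb R^l$ is measured. The vectors $x_0$, $w_k$ and $v_k$ lie in known boxes. The maps $f,g$ are globally Lipschitz and have decomposition functions $f_d,g_d$.

**Assumption 1.** A number $\alpha\in(0,1]$ and an integer $a\ge2$ are fixed, and $p$ is sufficiently large in terms of them. Moreover, $p^{1+\alpha}\le l\le p^2$, and $H$ satisfies (H1)–(H4).

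***Input Signal Assumptions.*** No bound or model is imposed on $u_k$ or $d_k$. An observer is *stable* if its state and input widths remain bounded along every trajectory.

SISIO propagates the state box by
$$\overline x_{k+1}=f_d(\overline x_k,\underline x_k)+Bu_k+G^+\overline d_k-G^-\underline d_k+\overline w$$
and the symmetric formula for $\underline x_{k+1}$. It bounds $Hd_k$ between
$$\underline r_k=y_k-g_d(\overline x_k,\underline x_k)-Du_k-\overline v,\qquad \overline r_k=y_k-g_d(\underline x_k,\overline x_k)-Du_k-\underline v.$$
It then intersects two enclosures of $d_k$. The first, used with $J=H^\dagger$, is
$$[J^+\underline r_k-J^-\overline r_k,\ J^+\overline r_k-J^-\underline r_k]. \tag{2}$$
The second is given by the LPs
$$\min/\max\ \{e_jd:\underline r_k\le Hd\le\overline r_k\},\qquad j=1,\dots,p. \tag{3}$$

**Problem 1.** How closely can interval operations with coefficients chosen offline approach the widths and the stability margin obtained with (3)?

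## IV. Limits of Fixed-Gain Interval Observers

### A. Fixed-Gain Designs

**Definition 1** (Fixed-Gain Input Estimator). An estimator of *size* $N$ and *arity* $a$ has a set $\mathcal C$ of $N$ row vectors, chosen before the data are seen, that contains all $h_i$ and $e_j$. It stores an interval $I(c)$ for each $c\in\mathcal C$. Initially $I(h_i)=[\underline r_i,\overline r_i]$, and all other intervals are $\mathbb R$. It applies updates
$$I(c_0)\leftarrow I(c_0)\cap\{c_0d:\ c_td\in I(c_t),\ t=1,\dots,a\},\qquad c_0,\dots,c_a\in\mathcal C. \tag{4}$$
The sequence of updates may depend on the data and may be infinite. The output is the limit of the intervals $I(e_j)$.

By storing partial sums, (2) is realized with $a=2$ and $N=O(lp)$. Intersections over a bank of left inverses, elimination with fixed pivots, and iterations with fixed preconditioners are covered in the same way.

To describe complete observers, replace $f(x_k)$ and $g(x_k)$ in (1) by free variables $f_k$ and $g_k$. We call the result the *linear equations* of the plant, and we put $\chi_k=(x_k,f_k,g_k,d_k,w_k,v_k)$.

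**Definition 2** (Fixed-Gain Observer). An observer of size $N$ and arity $a$ has $N$ linear functionals of a finite window $(\chi_k,\dots,\chi_{k+W})$. They are independent of $k$ and of the data, and they include the coordinates of $\chi_k$. It stores an interval for each functional and each $k$, initially the known bounds for $x_0,w_k,v_k$ and $\mathbb R$ otherwise. It may apply the following operations in any order, arbitrarily often.

- **(O1)** Intersect an interval with the range of its functional over those solutions of the linear equations that respect at most $a$ chosen stored intervals.
- **(O2)** For a functional of $(x_k,f_k,g_k)$ alone, intersect its interval with its exact range over the points $(x,f(x),g(x))$ in the stored box for $(x_k,f_k,g_k)$.

Both operations retain the true values, so these observers are correct by construction. Operation (O2) is at least as tight as any decomposition function of a combined map $A_0x+A_1f(x)+A_2g(x)$. Lower bounds for this class therefore apply to SISIO without (3), and to the framer of [3] with full-rank $H$ and any constant gain. The class does not include gains recomputed online, time-varying coordinates, or enclosure of nonlinear terms over sets other than boxes.

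### B. Widths of the Input Estimates

The main step is to construct half-widths that no update can reduce, although the exact sensors determine the input. All proofs are in the appendix. Throughout, $\kappa>0$ is a constant that depends only on $\alpha$.

**Lemma 1** (Locally Consistent Widths). *Let Assumption 1 hold, and let $\mathcal C$ be a set of at most $e^{2\kappa p/a}$ row vectors containing all $h_i$ and $e_j$. For all but a fraction $e^{-\kappa p/a}$ of the patterns $S$, there is a map $\varepsilon:\mathcal C\to[0,\infty)$ such that:*

1. *$\varepsilon(h_i)=0$ for $i\in S$, and $\varepsilon(h_i)\le1$ for all $i$;*
2. *$\varepsilon(e_j)\ge\kappa\sqrt{p/\ln p}$ for all $j$;*
3. *for any $c_0,\dots,c_a\in\mathcal C$, some $\delta\in\mathbb R^p$ satisfies $c_0\delta\ge\varepsilon(c_0)$ and $|c_t\delta|\le\varepsilon(c_t)$ for $t=1,\dots,a$.*

**Theorem 1** (Optimal Input Widths). *Let Assumption 1 hold. For a pattern $S$, consider the boxes $[\underline r,\overline r]$ centered at some $Hd^*$, with half-width $\Delta_0\ge0$ on $S$ and $\Delta\ge\Delta_0$ elsewhere. The following statements hold for all such boxes and every input coordinate.*

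1. *For all but a fraction $e^{-p/16}$ of the patterns, the LPs (3) return half-width at most $4\sqrt p\,\Delta_0$.*
2. *For every pattern, (2) with the left inverse of (H4) returns half-width at most $\sqrt{8/\alpha}\,\sqrt{p/\ln p}\,\Delta$.*
3. *Every fixed-gain input estimator of arity $a$ and size at most $e^{\kappa p/a}$ returns half-width at least $\kappa\sqrt{p/\ln p}\,\Delta$, for all but a fraction $e^{-\kappa p/a}$ of the patterns.*

Thus exponentially many functionals and unlimited iteration gain only a constant factor over one left inverse. The separation from the LPs does not require exact sensors. It grows without bound as soon as $\Delta/\Delta_0$ grows faster than $\sqrt{\ln p}$.

### C. Observer Stability

Let $x=(\zeta,s)\in\mathbb R^l\times\mathbb R^l$ and $\gamma>0$, and consider
$$\begin{aligned}\zeta_{k+1}&=-\gamma Hd_k+w^\zeta_k, & s_{k+1}&=u_k+w^s_k,\\ y_k&=g(x_k)+Hd_k+v_k, & g_i(x)&=\operatorname{sat}\big(\zeta_i,(s_i-s_{(4p)})^+\big).\end{aligned} \tag{5}$$
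Here $\operatorname{sat}(t,b)$ clips $t$ to $[-b,b]$, and $s_{(4p)}$ is the $4p$-th smallest entry of $s$. At any time, at least $4p$ sensors are unaffected by $\zeta$, and the known input selects them.

Let $x_0\in[-1,1]^{2l}$, and let the entries of $w_k$ and $v_k$ be bounded in magnitude by scalars $\bar w,\bar v\ge0$. The map $g$ is globally Lipschitz, with decomposition function
$$g_{d,i}(x,x')=\min\{\zeta_i^+,(s_i-s'_{(4p)})^+\}-\min\{\zeta_i^-,(s'_i-s_{(4p)})^+\}. \tag{6}$$

**Theorem 2** (Exact Stability Threshold). *Let Assumption 1 hold, and consider the plant (5).*

1. *For every $\gamma$, SISIO with $f_d=0$, (6) and the LPs (3) is stable.*
2. *For $\gamma<1$, some fixed-gain observer of arity $2$ and size $O(lp)$ is stable.*
3. *For $\gamma>1$, no fixed-gain observer of arity $a$ and size at most $e^{\kappa p/a}$ is stable, even if $\bar w=\bar v=0$. Along some trajectory, its state and input widths at time $k$ are at least $\kappa\sqrt{\alpha/2}\,\gamma^k$.*

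The bounds in parts 1 and 2 are uniform in $u$ and $d$. The trajectory in part 3 has a known input that grows like $\gamma^k$. Some growth is necessary, since $g(x_k)$ is bounded whenever $u$ is.

Theorem 2 also limits the method of analysis in [1], which bounds the widths of SISIO through the fixed-gain enclosure (2). Replacing (2) by any fixed-gain scheme of subexponential size and bounded arity cannot certify any $\gamma>1$, although the true margin is infinite.

## V. Illustrative Example

A small instance shows what local consistency means. Let $p=3$, and let $H$ have the rows
$$h_1=(1,1,0),\quad h_2=(0,1,1),\quad h_3=(1,0,1),\quad e_1,\quad e_2,\quad e_3.$$
Suppose the first three sensors report exactly $0$ and the others report $[-1,1]$.

The LPs return $d=0$, and the pseudoinverse returns $[-0.6,0.6]^3$. Updates of arity $2$ among the six rows make no progress, because any two of the exact equations have a solution in $\{-1,1\}^3$.

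Adding the functional $h_1-h_2$ repairs this instance, since $e_1=\frac12((h_1-h_2)+h_3)$. Theorem 1 shows that, under Assumption 1, even $e^{\kappa p/a}$ functionals repair only an exponentially small fraction of the patterns.

## VI. Conclusion

For redundant Gaussian feedthrough, the LPs of [1] cannot be replaced by subexponentially many fixed functionals with updates of bounded arity. The best such input estimator matches one left inverse up to a constant, and the loss of stability margin can be infinite. The results are asymptotic, and the constant $\kappa$ given by the proof is small. The case $l=O(p)$ remains open.

## Appendix: Proofs

All estimates are for sufficiently large $p$.

### A. Proof of Proposition 2

Independence in (H1) holds almost surely, and the entry bound fails with probability at most $2lp\cdot p^{-4}$. Property (H2) is the restricted isometry property of Gaussian matrices [12, Ch. 9].

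An $n\times p$ standard Gaussian matrix has $\sigma_{\min}\ge\sqrt n-\sqrt p-t$ except with probability $e^{-t^2/2}$ [12, Ch. 9]. With $n=4p$ and $t=\sqrt p/2$, Markov's inequality gives (H3). With $n=l$, we obtain $\|H^\dagger\|\le2\sqrt{p/l}$.

Property (H4) is a case of the known $\ell_1$-quotient property [12, Ch. 11], and we verify the constant. Fix $j$, and put $n_0=\lceil p^{1+\alpha/2}\rceil$ and $t_0=\sqrt{\alpha\ln p/(2p)}$. Let the row vector $z$ average the $n_0$ rows with the largest $j$-th entries, and write $zH=te_j+\nu$ with $\nu_j=0$.

Each entry of $H$ exceeds $t_0$ with probability $p^{-\alpha/4-o(1)}$, and the other entries of $\nu$ are independent $N(0,1/(pn_0))$. Hence $t\ge t_0$ and $\|\nu\|\le2/\sqrt{n_0}$, except with probability $e^{-\Omega(p)}$. The row $J_j=(z-\nu H^\dagger)/t$ then satisfies $J_jH=e_j$ and
$$\|J_j\|_1\le\big(1+4\sqrt{p/n_0}\big)/t_0\le2/t_0.$$
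A union bound over $j$ completes the proof. ∎

### B. Two Auxiliary Lemmas

Set
$$\beta=10^{-4}\alpha^2\beta_0,\qquad\kappa=\alpha\beta\sqrt{\beta_0}/12,\qquad M=\lfloor\beta p/\ln p\rfloor\le m,\qquad\theta=\sqrt{2/m}.$$
Call $T\subset\{1,\dots,l\}$ *small* if $|T|\le M$. There are at most $(l+1)^M\le e^{3\beta p}$ small sets. Let $\mu=\operatorname{vol}/\omega_p$, let $X$ be standard Gaussian in $\mathbb R^p$, and put
$$\mathcal P=\{d\in\mathbb B:\|Hd\|_\infty\le\theta\}.$$

We first show that, for every $j$ and every small $T$,
$$\mu(\mathcal P)\ge\tfrac12,\qquad\max\{e_jd:d\in\mathcal P,\ H_Td=0\}\ge\tfrac12. \tag{7}$$

Since $\|h_i\|\le\sqrt2$, each of the two caps of $\mathbb B$ on which $|h_id|>\theta$ fits in a half-ball of radius $\sqrt{1-1/m}$. Thus $\mu(\mathbb B\setminus\mathcal P)\le le^{-p/(2m)}\le1/2$.

By convex duality, the maximum in (7) equals
$$\inf\ \|e_j-(z^0+z)H\|+\theta\|z\|_1,$$
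taken over all $z$ and all $z^0$ supported in $T$. Let $z'$ keep the $m$ largest entries of $z$ in magnitude. Then $z-z'$ is a convex combination of vectors with $m$ nonzero entries, each equal to $\pm\|z\|_1/m$. By (H2), $\|(z-z')H\|\le\theta\|z\|_1$.

The objective is therefore at least $\|e_j-\tilde zH\|$, where $\tilde z=z^0+z'$ is $2m$-sparse. By (H1) and (H2),
$$|(\tilde zH)_j|\le\sqrt{32\beta_0}\,\|\tilde zH\|\le\|\tilde zH\|/2.$$
Hence $\|e_j-\tilde zH\|\ge\sqrt3/2$, which proves (7).

The first lemma trims $\mathcal P$ until all relevant faces are large.

**Lemma 2.** *Let $e_1\in\mathcal C$ and $|\mathcal C|\le e^{\beta p}$. There is a symmetric compact convex set $\mathcal K$ with $\frac\beta2\mathcal P\subseteq\mathcal K\subseteq\mathcal P$ and the following property. For every $c\in\mathcal C$ and every small $T$, the set $F(c,T)$ of maximizers of $cd$ over $\mathcal K\cap\ker H_T$ satisfies*
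$$\mathbb E\operatorname{dist}\big(X,\sqrt p\,F(c,T)\big)^2\le18\beta p.$$

*Proof.* **Step 1: choice of $\mathcal K$.** Consider the pairs $(c,T)$ for which $c$ is not in the row space of $H_T$. For such a pair, let $E$ be the span of $c^\top$ and the $h_i^\top$, $i\in T$. Let $\xi\in E$ be the unit vector with $H_T\xi=0$ and $c\xi>0$. For symmetric compact convex $\mathcal K\subseteq\mathcal P$, define
$$\tau_{c,T}(\mathcal K)=\max\{\xi^\top d:d\in\mathcal K\cap\ker H_T\},\qquad\Psi(\mathcal K)=\mu(\mathcal K)-e^{-6\beta p}\sum_{(c,T)}\tau_{c,T}(\mathcal K).$$
The sum has at most $e^{4\beta p}$ terms, each in $[0,1]$. So $\Psi(\mathcal K)\ge\Psi(\mathcal P)$ implies $\mu(\mathcal P\setminus\mathcal K)\le e^{-2\beta p}$.

This in turn implies $\frac\beta2\mathcal P\subseteq\mathcal K$. Indeed, if $\mathcal K$ missed a point $d\in\frac\beta2\mathcal P$, it would miss half of $d+(1-\frac\beta2)\mathcal P\subseteq\mathcal P$. That half has measure at least $\frac14(1-\frac\beta2)^p>e^{-2\beta p}$.

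The sets between $\frac\beta2\mathcal P$ and $\mathcal P$ form a compact class in the Hausdorff metric, and $\Psi$ is continuous on it. Hence $\Psi$ has a global maximizer, which we take as $\mathcal K$.

**Step 2: the faces have large volume.** Fix a pair, and write $\tau=\tau_{c,T}(\mathcal K)$ and $b=\dim E\le M+1$. Then $F(c,T)=\mathcal K\cap(\tau\xi+E^\perp)$. Let $Q$ be the projection of $\mathcal K$ onto $E$, and put
$$\psi(x)=\frac{\operatorname{vol}_{p-b}(\mathcal K\cap(x+E^\perp))}{\omega_{p-b}},\qquad\eta=e^{-8\beta p},\qquad U=\{x\in Q:\psi(x)\ge\eta\}.$$
We use the elementary bounds $\omega_j\le2^j$ and $\omega_{p-b}/\omega_p\le(p/2)^b$, together with $p^{b+1}\le e^{2\beta p}$. The set $U$ is symmetric and compact, and it is convex by the Brunn–Minkowski inequality. It is nonempty, since otherwise $\mu(\mathcal K)\le\eta p^b<1/4$.

We claim that $\psi(\tau\xi)\ge\eta/e$. Suppose not. By convexity of $\mathcal K$, we have $\psi\ge(1-\frac1p)^{p-b}\eta\ge\eta/e$ on $(1-\frac1p)U+\frac1pQ$. So a unit vector $\nu\in E$ strictly separates $\tau\xi$ from this set. With $t_U=\max_U\nu^\top x$ and $t_Q=\max_Q\nu^\top x$, this reads
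$$\tau\,\nu^\top\xi-t_U>(t_Q-t_U)/p\ge0.$$
Since $t_U\ge0$, we have $0<\nu^\top\xi\le1$.

Let $\mathcal K'=\mathcal K\cap\{|\nu^\top d|\le t_U\}$. Then $\tau_{c,T}(\mathcal K')\le t_U/\nu^\top\xi$. So $\tau_{c,T}$ decreases by more than $(t_Q-t_U)/p$, and no other term of the sum increases. The removed fibers lie over points outside $U$, so
$$\mu(\mathcal K\setminus\mathcal K')\le2(t_Q-t_U)\,\omega_{b-1}\,\eta\,\frac{\omega_{p-b}}{\omega_p}\le\eta p^b(t_Q-t_U)\le e^{-6\beta p}\,\frac{t_Q-t_U}{p}.$$
Thus $\Psi(\mathcal K')>\Psi(\mathcal K)$, a contradiction.

**Step 3: from volume to distance.** Write $F=F(c,T)$. Urysohn's inequality in $E^\perp$, with $b=o(p)$, gives
$$\mathbb E\max_{d\in F}X^\top d\ge(\eta/e)^{1/(p-b)}\sqrt{p-b-1}\ge(1-9\beta)\sqrt p.$$
Since $F\subseteq\mathbb B$,
$$\mathbb E\operatorname{dist}(X,\sqrt pF)^2\le2p-2\sqrt p\,\mathbb E\max_{d\in F}X^\top d\le18\beta p.$$

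Finally, if $c$ is in the row space of $H_T$, then $F(c,T)=\mathcal K\cap\ker H_T\supseteq F(e_1,T)$. By (7), the pair $(e_1,T)$ is among those already treated. ∎

Let $q=p^{-\alpha/2}$. Let $\sigma\in\{-1,0,1\}^l$ have independent entries, equal to $1$ and to $-1$ with probability $q$ each. We say that $\sigma$ *matches* $z$ if $\sigma_i=\operatorname{sign}z_i$ whenever $z_i\ne0$.

**Lemma 3.** *Let $F$ be compact and convex with $\mathbb E\operatorname{dist}(X,F)^2\le18\beta p$. Let $\mathcal Z$ be a finite set of nonzero $M$-sparse row vectors such that $zHd\le0$ for all $z\in\mathcal Z$ and $d\in F$. Then $\sigma$ matches no member of $\mathcal Z$ with probability at least $\frac12\exp(-4p^{1-\alpha/4})$.*

*Proof.* Normalize so that $\|z\|_1=1$ on $\mathcal Z$. Let $\Pi X$ be the point of $F$ nearest to $X$. Write $H(X-\Pi X)=R'+R''$, where $R'$ keeps the $m$ largest entries in magnitude. By (H2),
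$$\mathbb E\|R'\|^2\le36\beta p,\qquad\mathbb E\|R''\|_\infty\le\mathbb E\|R'\|/\sqrt m\le6\sqrt{\beta p/m}.$$
The set $A=\{i:\mathbb E(R'_i)^2>p^{-\alpha/4}\}$ therefore has at most $p^{1+\alpha/4}$ elements.

Let $\mathcal Z_0$ consist of $0$ and the members of $\mathcal Z$ that vanish on $A$. Let $\pi$ be the probability that $\sigma$ matches a nonzero member of $\mathcal Z_0$. We show that $\pi\le1/2$.

Define $\lambda$ by $\Pr(N(0,1)\ge\lambda)=q$, so that $\lambda^2=(1+o(1))\alpha\ln p$. Realize $\sigma_i=\operatorname{sign}(\Xi_i)\mathbf 1\{|\Xi_i|\ge\lambda\}$, with $\Xi$ standard Gaussian in $\mathbb R^l$. A match with a nonzero $z$ gives $z\Xi\ge\lambda$, so $\mathbb E\max_{\mathcal Z_0}z\Xi\ge\lambda\pi$. Differences of members of $\mathcal Z_0$ are $2m$-sparse. Hence (H2) and Sudakov–Fernique give, for standard Gaussian $Y\in\mathbb R^p$,
$$\mathbb E\max_{z\in\mathcal Z_0}zHY\ge\lambda\pi/\sqrt2.$$

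Take $Y$ correlated with $X$ as in Proposition 1, with $\rho=\sqrt\alpha/4$. Let $Z=Z(Y)$ be a maximizer, with ties broken in a fixed order. Since $\mathbb E[X\mid Y]=\rho Y$ and $ZH\,\Pi X\le0$,
$$\frac{\rho\lambda\pi}{\sqrt2}\le\mathbb E[ZHX]\le\mathbb E[ZR'']+\sum_{i\notin A}\mathbb E[Z_iR'_i].$$
The first term on the right is at most $6\sqrt{\beta p/m}$. For the second, put $t=1+\rho^2$. The inequalities of Nelson and Hölder, with $\|Z\|_1\le1$ and $l\le p^2$, bound it by
$$p^{-\alpha/8}\sum_i\|Z_i\|_{L_t}\le p^{-\alpha/8}\,l^{1-1/t}\Big(\mathbb E\sum_i|Z_i|^t\Big)^{1/t}\le p^{-\alpha/8}\,l^{\rho^2}\le1.$$
Therefore
$$\pi\le\frac{24\sqrt2}{\alpha}\sqrt{\beta/\beta_0}+o(1)<\frac12.$$

The event that $\sigma$ vanishes on $A$ is independent of matches in $\mathcal Z_0$. It has probability $(1-2q)^{|A|}\ge\exp(-4p^{1-\alpha/4})$, and it excludes matches in $\mathcal Z\setminus\mathcal Z_0$. ∎

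### C. Proof of Lemma 1

Take $\mathcal K$ from Lemma 2, and let $\phi(c,T)=\max\{cd:d\in\mathcal K\cap\ker H_T\}$. Call a small set $T$ *essential for $c$* if $\phi(c,T')>\phi(c,T)$ for every proper subset $T'$ of $T$.

**Step 1: there are few essential sets.** Fix $c$ and an essential $T$. The Hahn–Banach theorem, for the norm with unit ball $\mathcal K$, gives a row vector $z_T$ supported in $T$ such that
$$cd+z_THd\le\phi(c,T)\qquad\text{for all }d\in\mathcal K. \tag{8}$$
Its support is all of $T$, since a smaller support $T'$ would give $\phi(c,T')\le\phi(c,T)$.

Consider the other essential sets $T'$ with $\phi(c,T')\le\phi(c,T)$. None of them is contained in $T$. Let $\mathcal Z_T$ consist of their vectors $z_{T'}$, with the entries in $T$ set to zero. These vectors are nonzero. For $d\in F(c,T)$ we have $H_Td=0$ and $cd=\phi(c,T)$. So (8), applied to $T'$, gives $zHd\le0$ for every $z\in\mathcal Z_T$.

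Let $\mathcal E_T$ be the event that $\sigma$ matches $z_T$ and no member of $\mathcal Z_T$. These two requirements involve disjoint coordinates. Lemma 3, applied to $\sqrt pF(c,T)$, thus gives
$$\Pr(\mathcal E_T)\ge\tfrac12q^{|T|}\exp(-4p^{1-\alpha/4}).$$
The events $\mathcal E_T$ are disjoint. Indeed, if $T'\ne T$ and $\phi(c,T')\le\phi(c,T)$, then a match with $z_{T'}$ excludes $\mathcal E_T$. Hence
$$\sum_{T\text{ essential for }c}q^{|T|}\le2\exp(4p^{1-\alpha/4}). \tag{9}$$

**Step 2: most patterns contain no large essential set.** For a uniformly random pattern,
$$\Pr(T\subseteq S)\le(4p/l)^{|T|}\le q^{|T|}p^{-\alpha|T|/3}.$$
If $|T|>M/a$, then $a|T|\ge M+1>\beta p/\ln p$, so $p^{-\alpha|T|/3}\le e^{-4\kappa p/a}$. By (9), the probability that $S$ contains such an essential set for some $c\in\mathcal C$ is at most
$$2\exp\big(4p^{1-\alpha/4}-2\kappa p/a\big)\le e^{-\kappa p/a}.$$

**Step 3: the widths.** Fix any other pattern $S$, and define
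$$\varepsilon(c)=\theta^{-1}\min\{\phi(c,T):T\subseteq S,\ T\text{ small}\}.$$
An inclusion-minimal minimizer $T_c$ is essential, so $|T_c|\le M/a$.

Property 1 follows from $\mathcal K\subseteq\mathcal P$ and, for $i\in S$, the choice $T=\{i\}$. Property 2 follows from (7) and $\mathcal K\supseteq\frac\beta2\mathcal P$, which give $\varepsilon(e_j)\ge\beta/(4\theta)\ge\kappa\sqrt{p/\ln p}$.

For property 3, the set $T=T_{c_1}\cup\dots\cup T_{c_a}$ is a small subset of $S$. Take $\delta\in\theta^{-1}F(c_0,T)$. Then $c_0\delta=\phi(c_0,T)/\theta\ge\varepsilon(c_0)$. Since $\pm\theta\delta\in\mathcal K\cap\ker H_{T_{c_t}}$, we also have $|c_t\delta|\le\varepsilon(c_t)$ for $t=1,\dots,a$. ∎

### D. Proof of Theorem 1

If $\sigma_{\min}(H_S)\ge1/2$, every $d$ feasible for (3) satisfies
$$\|d-d^*\|\le2\|H_S(d-d^*)\|\le4\sqrt p\,\Delta_0.$$
Together with (H3), this proves part 1. Part 2 follows from (H4).

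For part 3, apply Lemma 1 to the estimator's set $\mathcal C$. We claim that
$$I(c)\supseteq cd^*+\Delta\,[-\varepsilon(c),\varepsilon(c)]\qquad\text{for all }c\in\mathcal C$$
at every stage. This holds initially by property 1. For an update (4), take $\delta$ from property 3. The points $d^*+t\Delta\delta$ with $|t|\le1$ respect the $a$ intervals used, and their images under $c_0$ cover the required interval. The inclusions thus survive every update and pass to the limit. Property 2 gives the bound. ∎

### E. Proof of Theorem 2

**Part 1.** For $k\ge1$, the box for $s_k$ has center $u_{k-1}$ and half-width $\bar w$. Let $S$ index the $4p$ smallest entries of $u_{k-1}$. For $i\in S$ we have $\overline s_i-\underline s_{(4p)}\le2\bar w$. By (6), $g_{d,i}(\overline x_k,\underline x_k)\le2\bar w$ and $g_{d,i}(\underline x_k,\overline x_k)\ge-2\bar w$.

These sensors therefore have $\overline r_{i,k}-\underline r_{i,k}\le4\bar w+2\bar v$. By (H1), every $H_S$ has full column rank. So each interval in (3) has width at most
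$$(4\bar w+2\bar v)\max_S\|H_S^\dagger\|_{\infty\to\infty}.$$
Since $f_d=0$, the state widths are bounded as well.

**Part 2.** The linear equations imply
$$\zeta_{i,k+1}=\gamma(g_{i,k}+v_{i,k}-y_{i,k})+w^\zeta_{i,k}.$$
Enclose $g_{i,k}$ by (O2), and enclose this sum and $s_{k+1}$ by (O1). The function $\operatorname{sat}$ is 1-Lipschitz in each argument, and for $k\ge1$ the saturation level varies by at most $4\bar w$ over the state box. So the width $\Delta_{i,k}$ for $\zeta_{i,k}$ satisfies
$$\Delta_{i,k+1}\le\gamma(\Delta_{i,k}+4\bar w+2\bar v)+2\bar w.$$
This sequence is bounded when $\gamma<1$. Evaluating $d_k=J(y_k-g_k-v_k)$ through $O(lp)$ partial sums gives bounded input widths.

**Part 3.** For a pattern $S$, let $\mathbf 1_{S^c}$ be the indicator vector of its complement. Consider the noise-free trajectory
$$u_k=\gamma^{k+1}\mathbf 1_{S^c},\qquad s_k=\gamma^k\mathbf 1_{S^c},\qquad\zeta_k=0,\qquad d_k=0,\qquad y_k=0.$$
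For any $\delta\in\mathbb R^p$, we obtain another solution of the linear equations, with the same data, by changing only
$$\zeta_k=g_k=\gamma^kH\delta,\qquad d_k=-\gamma^k\delta. \tag{10}$$
This changes each of the observer's functionals at time $k$ by $\gamma^kc\delta$, where the row vector $c$ depends on neither $k$ nor $S$. For a functional of $(x_k,f_k,g_k)$ alone, $c=\sum_iz_ih_i$, where $z_i$ is the sum of its coefficients on $\zeta_{i,k}$ and $g_{i,k}$.

Let $\mathcal C$ contain these vectors $c$, the partial sums of these expansions, the partial sums of $e_1=\sum_iJ_{1i}h_i$, and all $e_j$. For an observer of size $N\le e^{\kappa p/a}$, we have $|\mathcal C|\le(N+2)(l+1)\le e^{2\kappa p/a}$. Choose $S$ and $\varepsilon$ by Lemma 1.

Property 3 gives $\varepsilon(c_0)\le|t_1|\varepsilon(c_1)+|t_2|\varepsilon(c_2)$ whenever $c_0=t_1c_1+t_2c_2$ in $\mathcal C$. In particular $\varepsilon(0)=0$ and $\varepsilon(-e_j)=\varepsilon(e_j)$. By induction along the partial sums, each expansion above satisfies
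$$\varepsilon\Big(\sum_iz_ih_i\Big)\le\sum_i|z_i|\,\varepsilon(h_i). \tag{11}$$

We claim that each interval stored for time $k$ always contains the interval of half-width $\gamma^k\varepsilon(c)$ around the true value of its functional.

- *Initialization.* For $\zeta_0$ this follows from property 1. For $s_0$ and the noises, $c=0$.
- *Operation (O1).* Take $\delta$ from property 3. The solutions (10) with $t\delta$ in place of $\delta$, $|t|\le1$, respect the chosen intervals and cover the required range.
- *Operation (O2).* At $s_k$, the saturation level is $0$ on $S$ and $\gamma^k$ elsewhere. By property 1, $g(\zeta,s_k)=\zeta$ whenever $|\zeta_i|\le\gamma^k\varepsilon(h_i)$ for all $i$. By the induction hypothesis, these points lie in the stored box. Over them the functional covers an interval of half-width $\gamma^k\sum_i|z_i|\varepsilon(h_i)$ around its true value, which suffices by (11).

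This proves the claim. By property 2, every input interval has width at least $2\kappa\sqrt{p/\ln p}\,\gamma^k$. By (11) for $e_1$ and (H4), some $i$ has $\varepsilon(h_i)\ge\kappa\sqrt{\alpha/8}$. The interval for $\zeta_{i,k}$ then has width at least $\kappa\sqrt{\alpha/2}\,\gamma^k$. ∎
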